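# Uncomputable Error Probabilities in Turbo Decoding of Parity-Check Codes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A theory of turbo decoding should predict whether the decoder converges and how often it errs. We show that neither can be computed in general. Our two constituent codes are the repetition constraints and the parity constraints of a finite Tanner graph. The decoder is therefore the sum-product algorithm, with the parallel schedule, zero initial messages, no clipping, and no limit on the number of iterations. For every binary linear code and every counter machine, we construct a graph of that code, with punctured bits, on which the decoder simulates the machine. On binary symmetric channels with crossover probability at most a prescribed $p_0<1/2$, every received word outside the code is decoded optimally if the machine halts, and is left unchanged forever otherwise. We also construct one parity-check matrix, without puncturing, whose word error probability on the Gaussian channel is uncomputable at every computable noise variance.

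**Key words:** turbo decoding; sum-product algorithm; finite-length analysis; undecidability.

## 1. Introduction

Turbo decoding [1] approximates a posterior distribution by exchanging information between two tractable decoders. Richardson [2] studied it as a dynamical system. Ikeda, Tanaka, and Amari [3, 4] expressed it through $m$-projections, treating the constituents as general block codes. They characterized the stationary points, gave a stability criterion and a cost function, and related the decoding error to a curvature. Their framework includes the decoding of low-density parity-check codes, which is also an instance of belief propagation [5]. It is natural to ask whether such local information can be completed to an exact description of convergence and error probability.

For long random codes, density evolution [6] describes any fixed number of iterations, and under additional conditions the two limits can be exchanged below the threshold [7]. For a fixed code on the erasure channel, stopping sets give the exact error probability [8]. On other channels we have approximations by pseudocodewords [9], sufficient conditions for convergence [10], and observations of bifurcations and chaos [11, 12]. The decoder is also known to depend strongly on the graph chosen for the code, which may contain hidden variables [13, 14].

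Piecewise linear maps and recurrent neural networks can simulate Turing machines [15–17], and our work belongs to this line. Those constructions do not transfer directly. In a Tanner graph the update rule is fixed and every edge carries messages in both directions, so reading a stored number disturbs it. Orponen [18] simulated directed networks by symmetric ones with finitely many states. We need unbounded memory in a finite graph, and so the disturbances must be summable over infinite time.

In this paper we construct a buffer that reads a message without any data-dependent effect on its source, apart from a bounded additive term. With it, a single run of the decoder simulates a counter machine, with no fine tuning of the channel values. We deduce that the error probability of a given graph cannot be approximated by any algorithm, and that one fixed code has an uncomputable error probability. It also follows that no finite condition on stationary points describes the decoding region of that code. We know of no earlier result of this kind on the error probability of iterative decoding.

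## 2. Turbo Decoding on Tanner Graphs

### 2.1. Codes and decoder

Bits take the values $\pm1$. A linear code $C\subset\{\pm1\}^n$ is given by checks $\prod_{i\in h}x_i=1$, $h\in H$. The list of these products is the syndrome. A *syndrome decoder* $\mathcal D$ assigns to each syndrome a set of positions whose inversion gives a codeword, and it leaves codewords unchanged. Maximum-likelihood decoding on the binary symmetric channel (BSC) is an example.

**[Definition 1]** A Tanner graph with visible variable nodes $x_1,\dots,x_n$ and further hidden ones *represents* $C$ if restriction to the visible nodes is a bijection from the solutions of its checks to $C$.

Let $L_v$ be the channel log-likelihood ratio of node $v$. Hidden nodes are punctured and have $L_v=0$. Put $z\boxplus z'=2\operatorname{artanh}(\tanh\frac z2\tanh\frac{z'}2)$.

**[Turbo Decoding]**

1. Start with $b_e=0$ on every edge $e$.
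2. At each variable node $v$, form the belief $B_v(t)=L_v+\sum_{e\ni v}b_e(t)$ and send $a_e(t)=B_v(t)-b_e(t)$.
3. At each check, let $b_e(t+1)$ be the $\boxplus$-sum of $a_{e'}(t)$ over its other edges $e'$.
4. Increase $t$ and return to step 2.

This is the algorithm of Ref. 3 for the distribution proportional to $\exp(c_0+c_1+c_2)$ with one bit per edge. Here $c_0$ is the channel term, and $e^{c_1}$, $e^{c_2}$ are the indicators of the repetition and parity constraints. Steps 2 and 3 are the two $m$-projections, each followed by subtraction of its input.

The *output* is the first codeword formed by the signs of the visible beliefs. A wrong output, or no output, is a word error. The decoder *converges to a codeword* if every belief tends to $+\infty$ or $-\infty$ according to the corresponding solution of the checks.

### 2.2. Preliminaries

The sign of $z_1\boxplus\dots\boxplus z_q$ is the product of the signs. Its magnitude is nondecreasing in each $|z_j|$, and

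$$\min_j|z_j|-\ln q\le|z_1\boxplus\dots\boxplus z_q|\le\min_j|z_j|.\tag{1}$$

Indeed, in the variable $u=e^{-|z|}$ the operation is $(u+u')/(1+uu')$. For each $\Gamma\ge1$ there is therefore $c\in(0,\frac12]$ with $z\boxplus z\ge z\boxplus z\boxplus z\ge cz$ for all $z\ge1/\Gamma$.

An *edge of delay $d$* is an edge subdivided by $d$ checks and $d$ hidden nodes, all of degree two. An ordinary edge has delay 0. If messages are recorded at the variable end of each such edge, step 3 becomes

$$b_e(t)=\mathop{\boxplus}_{e'\ne e}a_{e'}(t-1-d_e-d_{e'}),\tag{2}$$

where messages before the first iteration are zero.

A *counter machine* $\mathcal M$ has finitely many nonnegative integer counters and a finite program. An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. On input $\nu$, the first counter starts at $\nu$ and the others at 0. Every recursively enumerable set is the set of halting inputs of such a machine, and halting on input 0 is undecidable [19].

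**[Lemma 1]** Let $f:\{\pm1\}^q\to\{\pm1\}$ satisfy $f(1,\dots,1)=1$. Then $f=\operatorname{sgn}F$ for a multilinear polynomial $F$ whose coefficients, including the constant term, are all positive integers.

(Proof) The multilinear expansion of $2^qf$ has integer coefficients of magnitude at most $2^q$. Add $(2^q+1)\prod_j(1+\sigma_j)$, which vanishes except at $(1,\dots,1)$. ∎

### 2.3. An ideal network

Fix $C$, $\mathcal D$, $\mathcal M$, and a word $y\notin C$. We first describe a directed network that the decoder will imitate.

Its *logic nodes* have values $\sigma_v(t)\in\{-1,0,1\}$. They are the registers, the pilot, and the flags in the table below. A flag is *on* when its value is $-1$ and *off* when it is $+1$. Each counter $A$ of $\mathcal M$ has an integer $N_A(t)$ and a *level* $\lambda_A(t)=\frac12+\frac18N_A(t)$.

| Node $v$ | Polynomial $F_v$ |
|---|---|
| register $r_i$, $1\le i\le n$ | $r_i+2r_if_i$ |
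| pilot $x_0$ | $1$ |
| wait flag | $1+2x_0$ |
| syndrome flag of $h\in H$ | $1+2\prod_{i\in h}r_i$ |
| zero flag of $A$ | $8\mu_A+5g$ |
| control flags, including $g,f_i,p_A,q_A$ | defined below |
| counter $A$ | $p_A+q_A$ |

For $t\le3$ the registers equal $y$, the pilot and flags equal 0, and $N_A=0$. For $t\ge4$,

$$\sigma_v(t)=\operatorname{sgn}F_v(t),\qquad N_A(t)=N_A(t-5)+F_A(t).\tag{3}$$

Here $F_v(t)$ is evaluated at $\sigma(t-2)$ and $\mu_A=\min\{1,\lambda_A(t-4)\}$. This run has input $\nu=0$. To supply an arbitrary input $\nu$, we override the pilot, making it $-1$ for $t\le T=20\nu+30$ and $+1$ afterwards.

The control flags encode the state of a finite automaton that reads the other flags. *Step* $j$ consists of the times $2j+2$ and $2j+3$. *Round* $\rho$ consists of steps $10\rho-9,\dots,10\rho$. In each round the automaton gives every counter a command $d\in\{-1,0,1\}$, by making $p_A+q_A=2d$ in the first five steps and $0$ in the last five. It consults the zero flags and the wait flag only in the last step of a round.

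The state with all control flags off is *idle*. The automaton leaves it exactly when some syndrome flag is on, and the idle step then counts as the first step of round 1. In all other states $g$ is on. The program is as follows.

1. Give every counter the command $+1$ in round 1 and $-1$ in round 2.
2. While the wait flag is on at the end of a round, use the next round to increment the first counter.
3. Execute $\mathcal M$, one instruction per round.
4. If $\mathcal M$ halts, spend one round with commands 0. In its first step, turn on $f_i$ for the positions that $\mathcal D$ inverts for the displayed syndrome. Become idle after this round.

The $f_i$ are off at all other times. The transition function maps the all-off configuration to itself, so Lemma 1 supplies the polynomials of the control flags.

**[Lemma 2]** For logic nodes and $t\ge4$ we have $|F_v(t)|\ge1$. For $t\ge0$ we have $0\le N_A(t)\le t$ and $\lambda_A(t+1)\le\frac32\lambda_A(t)$.

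If $\mathcal M$ halts on $\nu$ after $k$ instructions, the registers change simultaneously from $y$ to $\mathcal D(y)$ at a time later than $40+k$, and eventually the pilot and all flags stay at $+1$. Otherwise the registers never change, and some control flag changes infinitely often.

(Proof) In step 1 the syndrome flags display the syndrome of $y$. The control flags are off in this step, because only their constant terms act. Thus the program starts, and the idle value $p_A+q_A=2$ agrees with the first command.

A command $d$ of round $\rho$ acts at the ten times $20\rho-14,\dots,20\rho-5$. It changes $N_A$ by $2d$ at the first of these times, and by another $2d$ five iterations later. Hence $N_A$ is even, and it is four times the counter value when the zero flag is consulted.

With $g$ on, the polynomial of a zero flag equals $-1$, $1$, or $3$ according as $N_A$ is $0$, $2$, or at least $4$. Otherwise it is at least 4. The zero tests are therefore correct. The wait flag is on at the ends of rounds $2,\dots,\nu+1$ and off at the ends of later rounds, so the input loaded is $\nu$. Every consulted flag has the same value at both times of a step, so even and odd times follow the same run.

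In the final round the syndrome flags go off, and the automaton then remains idle. From then on $N_A$ increases by 2 every five iterations. The stated inequalities follow from this description and the table. ∎

### 2.4. Construction of the Tanner graph

Let $\Lambda$ be a large odd integer, and put

$$\ell=\Lambda,\qquad K=\lceil\Lambda^3/32\rceil,\qquad \omega=4K/\Lambda^3 .$$

The variable nodes are $x_1,\dots,x_n$, the logic nodes, the *oscillators*, the buffers, and the nodes inside delayed edges. There is one oscillator for each counter $A$, and one more, $U$, with level $\lambda_U=1$. Edges are ordinary unless a delay is stated.

1. **Buffers.** A buffer of an oscillator $X$ is a node $w$ with $4\Lambda$ *feeding checks*. Each is joined to $w$ by one edge and to $X$ by two edges of delay 2. The node $w$ has exactly one further edge, which leads to a gate check.
2. **Gate checks.** For each row $v$ of the table and each monomial of $F_v$ with coefficient $\kappa$, take $\kappa K$ checks. Join each to its *target* $v$ and to two new buffers of $U$. Join it also to each logic node of the monomial by an edge of delay 1. For the monomial $\mu_A$, use a new buffer of $A$ in place of logic nodes.
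3. **Padding.** The edges of delay 2 between an oscillator and its feeding checks are *loop edges*. There are $O(\Lambda^4)$ of them. Add checks of degree two, each joined to the oscillator by two further loop edges of delay 2, until there are exactly $\Lambda^5+1$ at each oscillator.
4. **Seed checks.** For $j=0,\dots,4$, take $2\Lambda^{j+1}$ checks for $U$ and $\Lambda^{j+1}$ for each counter. Join each to $x_1$ by two edges of delay $\ell$, and to its oscillator by one edge of delay $j$.
5. **Link checks.** For each $i$, take $\Lambda^6$ checks. Join each to $x_i$ by three edges of delay $\ell$, and to $r_i$ by one edge.

The graph does not depend on $y$ or $\nu$.

**[Lemma 3]** This graph represents $C$.

(Proof) The feeding and seed checks force all buffers and oscillators to be $+1$. The link checks force $r_i=x_i$. The constant monomials and the monomials $\mu_A$ force the pilot and all flags to be $+1$. The gate checks of the syndrome flags then impose $x\in C$. Every other check is satisfied by this assignment. ∎

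Messages will grow by a factor of about $\Lambda$ per iteration. The backward messages at a logic node are one iteration older than the forward ones, and so cannot change its sign. This is not enough for a counter, where a relative error of order $1/\Lambda$ would accumulate. The buffers remove that error. A buffer's output does not depend on what returns along the output edge, and its oscillator sees each feeding check as a plain wire.

## 3. Properties of the Decoder

### 3.1. Behavior of the hidden messages

Fix a rational $\Gamma\ge1$. Assume that the visible channel values satisfy

$$|L_i|\ge\Gamma^{-1},\qquad \Gamma^{-1}|L_1|\le|L_i|\le\Gamma|L_1|,\qquad y=(\operatorname{sgn}L_i)_{i=1}^n\notin C.\tag{4}$$

Put $s=2\Lambda(L_1\boxplus L_1)$, so that $2c\Lambda|L_1|\le s\le2\Lambda|L_1|$. We allow the pilot a channel value $L_0$. Either $L_0=0$ and the input is 0, or the input is $\nu$ and

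$$s\Lambda^{T+1/4}\le-L_0\le s\Lambda^{T+3/4},\qquad T=20\nu+30.\tag{5}$$

Write $\eta_t=2^{-t}/\Lambda$. All implied constants below can be computed from $C,\mathcal D,\mathcal M,\Gamma$. They do not depend on $\Lambda$, $t$, $\nu$, or the channel values.

We number the first iteration $t=-\ell-1$. Nothing reaches a register or an oscillator before time 0, since a gate check is silent while its buffers are. Hence

**(V1)** for $t\le\ell$, the belief and all outgoing messages of $x_i$ equal $L_i$.

Every check at $x_i$ has at least two edges there. By (1) and (2), each incoming message is bounded by an outgoing one sent $2\ell+1$ iterations earlier. The degree of $x_i$ is at most $2^\ell$ for large $\Lambda$. Therefore

**(V2)** a message sent by $x_i$ at time $t-\ell-1$ has magnitude at most $2^t|L_i|$.

**[Theorem 1]** If $\Lambda$ is sufficiently large, the following hold for every $t\ge0$.

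(i) Every message sent by an oscillator $X$ on a loop edge lies between $0.99$ and $1.01$ times $s\Lambda^t\lambda_X(t)$.

(ii) The belief and outgoing messages of a logic node $v$ have sign $\sigma_v(t)$. If this is nonzero, their magnitudes are at least $s\Lambda^t/16$.

(Proof) We use induction on $t$. Let $s\Lambda^t\hat X(t)$ be the message sent on one fixed loop edge of $X$.

*Returning messages.* The output of a buffer at time $t-1$ is the sum of $4\Lambda$ terms. Each is the $\boxplus$-sum of two loop messages sent at time $t-4$. Every gate check has two buffers of $U$. By (1), (2), and (i), a message arriving from a gate check at time $t$ thus has magnitude at most

$$5s\Lambda^{t-3}\ \text{ on an ordinary edge},\qquad 5s\Lambda^{t-4}\ \text{ on an edge of delay 1}.\tag{6}$$

It is zero for $t\le3$.

Let $t\ge6$. The message sent by a buffer of $X$ to a feeding check at time $t-3$ is at least

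$$(4\Lambda-1)\bigl(0.99\,s\Lambda^{t-6}\lambda_X(t-6)-\ln2\bigr)-5s\Lambda^{t-6}\ \ge\ 3s\Lambda^{t-5}\lambda_X(t-6).$$

By Lemma 2 this is at least $2s\Lambda^{t-5}\lambda_X(t-5)$, which exceeds every loop message sent at time $t-5$. So the message returning on a loop edge at time $t$ equals the message sent on its partner edge at time $t-5$, reduced by at most $\ln2$. For padding checks there is no reduction.

No loop message returns before time 5. At time 5, the padding checks return the message of time 0, which is $s$ or $s/2$, and the feeding checks return 0.

The difference between two outgoing messages of a node is, up to sign, the difference between the corresponding incoming ones. The loop messages of $X$ therefore coincide for $t\le4$ and differ by at most $s+t$ afterwards. Since $1/s=O(1/\Lambda)$, each of them, and the $\boxplus$-sum of any two, equals $s\Lambda^t(\hat X(t)+O(\eta_t))$.

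*Gate checks.* Let $t\ge4$. A buffer of $X$ sends $4s\Lambda^{t-3}(\hat X(t-4)+O(\eta_t))$ to its gate check at time $t-1$. By (ii), nonzero logic messages sent at time $t-2$ are larger than the outputs of the buffers of $U$. By (1), the gate checks with target $v$ deliver at time $t$ the total

$$s\Lambda^t\bigl(\omega\,\hat U(t-4)F_v(t)+O(\eta_t)\bigr).\tag{7}$$

For a zero flag, the product $\hat U(t-4)\mu_A$ in this formula is replaced by $\min\{\hat U(t-4),\hat A(t-4)\}$.

*Oscillators.* For $t\le4$ only the seed checks contribute, and (V1) gives

$$\hat U(t)=1+O(1/\Lambda),\qquad \hat A(t)=\tfrac12+O(1/\Lambda).$$

For $t\ge5$, (V2) bounds their contribution by $O(\Lambda^52^t|L_1|)=s\Lambda^tO(\eta_t)$. An outgoing loop message contains exactly $\Lambda^5$ returning ones. At $t=5$ only $O(\Lambda^4)$ of these are zero. Consequently, for $t\ge5$,

$$\begin{aligned}\hat U(t)&=\hat U(t-5)+O(\eta_t),\\ \hat A(t)&=\hat A(t-5)+\omega\,\hat U(t-4)F_A(t)+O(\eta_t).\end{aligned}\tag{8}$$

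These constants come only from the numerical bounds in (i) and (ii), so they do not grow during the induction.

Summing the first line gives $\hat U(t)=1+O(1/\Lambda)$. For the second, put

$$E(t)=\hat A(t)-\omega\,\hat U(t-4)N_A(t).$$

By (3), (8), and $N_A(t)\le t$,

$$E(t)-E(t-5)=-\omega N_A(t-5)\bigl(\hat U(t-4)-\hat U(t-9)\bigr)+O(\eta_t)=O(t\eta_t).$$

The term containing $N_A(t-5)$ vanishes for $t\le10$. Since $\sum_tt\eta_t=O(1/\Lambda)$, we obtain $E(t)=\frac12+O(1/\Lambda)$. Also $\omega=\frac18+O(1/\Lambda)$ and $N_A\ge0$. Hence

$$\hat X(t)=\lambda_X(t)\bigl(1+O(1/\Lambda)\bigr)\tag{9}$$

uniformly in $t$, which proves (i).

*Logic nodes.* By (7) and (9), the gate checks with target $v$ contribute $s\Lambda^t(F_v(t)/8+O(1/\Lambda))$ for $t\ge4$. The node has $O(\Lambda^3)$ edges of delay 1, and by (6) they contribute $s\Lambda^tO(1/\Lambda)$. Removing one gate message changes the sum by no more than this. Since $|F_v(t)|\ge1$, (ii) follows for the flags. For $t\le3$ they receive nothing.

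A register also receives link messages. For $t\le5$ these have sign $y_i=\sigma_{r_i}(t)$. Even with one removed, their magnitudes sum to at least $(\Lambda^6-1)c|L_i|\ge s\Lambda^3$. This proves (ii) for $t\le3$, and at $t=4,5$ they reinforce the gate messages. For $t\ge6$ their total is at most $\Lambda^62^t|L_i|=s\Lambda^tO(\eta_t)$.

The pilot behaves like a flag if $L_0=0$. Under (5), $|L_0|\ge s\Lambda^{t+1/4}$ for $t\le T$, and $|L_0|\le s\Lambda^{t-1/4}$ for $t>T$. This gives the prescribed override and completes the induction. ∎

### 3.2. Convergence

The visible nodes follow the registers after a fixed delay.

**[Theorem 2]** Under the assumptions of Section 3.1, for sufficiently large $\Lambda$, the following alternative holds.

- If $\mathcal M$ halts on $\nu$ after $k$ instructions, the decisions on $x_1,\dots,x_n$ equal $y$ for more than $k$ iterations and then change simultaneously to $\mathcal D(y)$. The decoder converges to this codeword.
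- Otherwise these decisions equal $y$ forever, and $\tanh(B_v(t)/2)$ has no limit for some node $v$.

(Proof) Let $m(t)$ be the least magnitude of a message sent by $x_i$ at time $t$. We show that all these messages have the sign of the belief, that $m(t)\ge|L_i|$, and that their magnitudes are at most $2m(t)$. For $t\le\ell$ this is (V1).

Let $t>\ell$ and $m=m(t-2\ell-1)$. By (V2) and Theorem 1(ii), the messages of $r_i$ at time $t-\ell-1$ have magnitude at least $m$. Each of the $3\Lambda^6$ link edges thus brings a message of sign $\sigma_{r_i}(t-\ell-1)$ and magnitude between $cm$ and $2m$. The channel and the seed edges together bring $O(\Lambda^5)m$.

For large $\Lambda$, the belief therefore has sign $\sigma_{r_i}(t-\ell-1)$ and magnitude at least $20m$. Outgoing messages differ from it by at most $2m$. This proves the claim and also gives $m(t)\ge18m$.

The assertions about decisions now follow from Lemma 2. If $\mathcal M$ does not halt, the belief of some control flag changes sign infinitely often while its magnitude diverges.

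Suppose that $\mathcal M$ halts. Eventually all messages sent by visible nodes, logic nodes, buffers, and oscillators have the signs of the solution extending $\mathcal D(y)$, and their magnitudes diverge. This has been shown for all but the seed and gate edges of oscillators. There the message is the belief, which is at least a loop message, minus one term of size $s\Lambda^tO(1/\Lambda)$.

By (1) and (2), the check messages have the same property. The belief of a node inside a delayed edge is the sum of one message from each end. Hence every belief diverges with the required sign. ∎

On a BSC with crossover probability $p$, we have $L_i=y_i\ln((1-p)/p)$. One value of $\Gamma$ gives (4) for all $p\le p_0$ and all $y\notin C$.

**[Theorem 3]** From $C$, $\mathcal D$, $\mathcal M$, and a rational $p_0<1/2$, one can compute a Tanner graph representing $C$ with the following property. On every BSC with $0<p\le p_0$, its word error probability equals that of $\mathcal D$ if $\mathcal M$ halts on input 0, and equals $1-(1-p)^n$ otherwise.

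Fix $p\in(0,\frac12)$, a rate $R$ below capacity, and $\varepsilon\in(0,\frac12)$. For graphs with punctured bits that represent codes of rate at least $R$:

(a) no algorithm distinguishes word error probability at most $\varepsilon$ from word error probability at least $1-\varepsilon$;

(b) no computable function of the size of the graph bounds the number of iterations in the runs that give an output.

(Proof) Keep the pilot hidden and apply Theorem 2 to $y\notin C$. A received codeword is output at once. If $\mathcal M$ does not halt, the output is thus correct only when the channel inverts no bit.

By the channel coding theorem for linear codes, there is a code $C$ of rate at least $R$ with maximum-likelihood error probability at most $\varepsilon$ and $(1-p)^n\le\varepsilon$. Fix this code and its decoder. An algorithm as in (a) would decide whether $\mathcal M$ halts. A bound as in (b) would give a computable bound on its halting time. ∎

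### 3.3. Error probability of a fixed code

On the Gaussian channel the received word can supply the input of a universal machine, so one graph suffices. Puncturing can also be removed.

**[Lemma 4]** Let $1\le|L_i|\le2$ for $1\le i\le n$, and let $\Gamma=2$. For sufficiently large $\Lambda$ there is $\delta>0$, independent of $\nu$, such that Theorem 2 remains true when every node other than $x_0,\dots,x_n$ has a channel value in $[-\delta,\delta]$.

(Proof) The operation $\boxplus$ is 1-Lipschitz in each argument. The messages and beliefs up to time $t_0=3\ell+2$ are thus Lipschitz functions of the channel values, with a constant depending only on the graph. Choose $\delta$ so that they change by less than 1, and so that the added channel values have total magnitude less than 1.

An error of 1 is $s\Lambda^tO(\eta_t)$. Hence (8) and (9) survive up to $t_0$. So do (i) and (ii) for $6\le t\le t_0$, since they were proved with fixed relative margins.

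After $t_0$ the proofs use no exact zeros or exact initial values, and the update rules hold with an additive error of at most 1 per message. In Theorem 1 this enlarges the losses in (1) by a constant and replaces $s+t$ by $O(s+t)$. The bound (V2) persists up to a constant factor, because it allows growth by $2^{2\ell+1}$ per round trip while the degree is at most $2^\ell$.

In Theorem 2 we now have $m\ge17$. A link edge brings a magnitude between $m-\ln3-1\ge cm$ and $2m+1$, which suffices for the same induction. Only the implied constants have changed, and they are still independent of $\Lambda$. ∎

**[Theorem 4]** There is a finite parity-check matrix, with all bits transmitted, whose word error probability $P_e$ on the binary-input Gaussian channel is uncomputable for every computable positive noise variance. More precisely, $P_e$ is Turing equivalent to the halting problem.

(Proof) Let $C$ be the repetition code of length 3, let $\mathcal D$ be majority decoding, and let the halting set of $\mathcal M$ be complete among recursively enumerable sets. Take the graph of Section 2.4, with $\Lambda$ and a rational $\delta$ as in Lemma 4, and declare every node visible. By symmetry we may assume that the all-plus word is sent.

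Let $P_k$ be the probability of a correct output within $k$ iterations. Then $P_k$ increases to $1-P_e$. We first show that $P_k$ is computable, uniformly in $k$.

Each belief is a computable real-analytic function of the channel values. It is positive when they are all positive, so its zero set has probability zero. Consider the finitely many patterns of nonzero signs of all beliefs in the first $k$ iterations. Each defines an effectively open set, whose probability can be approximated from below. These probabilities sum to 1, so each is computable. Hence $P_k$ is computable, and the halting problem computes $P_e$.

Conversely, let $Q_\nu$ be the box given by

$$L_1,L_2\in[1,2],\qquad L_3\in[-2,-1],\qquad |L_0+\Lambda^{T+3/2}|\le1,$$

with $T=20\nu+30$ and all other channel values in $[-\delta,\delta]$. Its probability $\beta_\nu$ is positive and computable. Conditions (4) and (5) hold on it for large $\Lambda$.

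By Lemmas 3 and 4, every point of $Q_\nu$ gives the correct output if $\mathcal M$ halts on $\nu$, and no point gives an output otherwise. In the first case the number of iterations exceeds the halting time.

We now argue as Chaitin does for the halting probability [20]. Given $P_e$, find $k$ with $1-P_e-P_k<\beta_\nu$. If $\mathcal M$ halted on $\nu$ after more than $k$ instructions, the whole of $Q_\nu$ would contribute to this difference, which is impossible. Running $\mathcal M$ for $k$ instructions therefore decides whether it halts on $\nu$. ∎

### 3.4. Decoding region and stationary points

Call a set *definable* if it is described by finitely many equations and inequalities in polynomials, exponentials, and logarithms, with logical connectives and quantifiers over real variables. For a fixed graph, the existence and uniqueness of stationary points are definable conditions on the channel values. So are inequalities on the eigenvalues of the stability matrix, the cost function, and the curvature term of Ref. 3.

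**[Theorem 5]** For the matrix of Theorem 4, the set of channel values with all-plus output is not definable.

(Proof) Fix $(L_1,L_2,L_3)=(1,1,-1)$, let $L_0$ vary, and set the other values to zero. This line meets the boxes $Q_0,Q_1,\dots$ in order. The machine halts on infinitely many inputs and fails to halt on infinitely many. The set in question therefore has infinitely many connected components on the line. By Wilkie's theorem [21], a definable subset of a line is a finite union of points and intervals. ∎

## 4. Conclusions

A single run of sum-product decoding on a finite graph can carry out an arbitrary computation. Consequently, the exact finite-length analysis available for the erasure channel has no algorithmic counterpart that covers all graphs with punctured bits on the BSC, or all parity-check matrices on the Gaussian channel. No definable refinement of the analysis of stationary points gives the decoding region of every code.

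Our graphs are designed for this purpose, and the proofs use the parallel schedule, unbounded messages, and unlimited iterations. They make no claim about random ensembles, convolutional constituents, or clipped decoders. They also do not cover the parallel concatenation of Ref. 3 with only noisy parity constraints, where the messages stay bounded. An exact general theory will have to use a restriction of some such kind.
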